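# How Much Information Must Pseudo-Labels Share with the Labeled Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the semi-supervised Gibbs algorithm recommends pseudo-labels that share little mutual information with the labeled data. We determine how small this information can be when the pseudo-labels must also be accurate. Consider realizable binary classification with VC dimension $d$, $n$ labeled points, $m=\lambda n$ unlabeled points and pseudo-label error $\varepsilon$. The minimax shared information is, up to absolute constants,
$$d\,\min\Big\{\frac{\lambda}{\log(\varepsilon n/d)},\ \log(1+\lambda)\Big\}.$$
This holds for every $m$, and for every error from the optimal order $d/n$ up to a constant. The lower bound already holds for linear classifiers. A majority of three empirical risk minimizers attains the second term, and a new method that mixes teachers trained on many sample sizes attains the first. Drawing the teacher from a Gibbs posterior cannot stop the growth in $\lambda$, but a second round of pseudo-labeling caps the information at $O(d)$. With one round, it can be kept bounded exactly when the Littlestone dimension is finite.

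## 1 Introduction

In semi-supervised learning with pseudo-labeling, a teacher trained on a labeled dataset $S_{\rm l}$ annotates an unlabeled dataset. A student is then trained on $S_{\rm l}$ together with the pseudo-labeled dataset $\hat S_{\rm u}$. He et al. (2023) characterized the generalization error (gen-error) of a Gibbs student and found that it involves the dependence between the two datasets. They proposed choosing the pseudo-labeling method with the smallest mutual information $I(\hat S_{\rm u};S_{\rm l})$.

On its own, this criterion selects a method that ignores the labeled data. It becomes meaningful once accuracy is required. We therefore ask: *how small can $I(\hat S_{\rm u};S_{\rm l})$ be if each pseudo-label must be correct with probability at least $1-\varepsilon$?*

The contributions are the following.

- We find the minimax value up to absolute constants, simultaneously in $d,n,m$ and $\varepsilon$. The lower bound covers improper teachers and randomized labels.
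- We give two methods that together attain it. One can label many more than $n$ points while both its error and its shared information tend to zero.
- We show that information of order $d\log\lambda$ remains necessary for large $\lambda$ when the teacher is random, as a Gibbs teacher is.
- We identify two ways to stop this growth: a second round of pseudo-labeling, and finite Littlestone dimension.

## 2 Related Works

**Pseudo-labeling:** He, Yan and Tan (2022) and He et al. (2023) express the gen-error of pseudo-labeling through information measures. We use the model of the latter work, which motivates minimizing $I(\hat S_{\rm u};S_{\rm l})$ but does not determine its minimum.

**Information complexity of learning:** Xu and Raginsky (2017) and Bassily, Moran, Nachum, Shafer and Yehudayoff (2018) study the information in an entire hypothesis. The latter authors show that proper consistent learners of thresholds reveal unbounded information, while $O(d\log n)$ suffices if the feature distribution is known. Nachum et al. (2018) give a direct-sum version of the lower bound. Livni and Moran (2020) treat improper learners, using a Ramsey argument from Alon et al. (2019) that we also borrow. These lower bounds diverge with the size of the domain. They do not give the cost of $m$ predictions at random points, which is always finite.

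For predictions, Sauer's lemma gives the upper bound $O(d\log(1+m/d))$. This is the counting argument of Steinke and Zakynthinou (2020) and Harutyunyan et al. (2021). The closest work is that of Hanneke and Wang (2026), who use majority votes to study the optimal information complexity of realizable VC learning on a supersample of $2n$ points. That setting corresponds to $\lambda=1$. We do not claim an $O(d)$ bound at $\lambda=1$, or the use of voting to obtain it, as new. Our subject is the full dependence on $\lambda$ and $\varepsilon$, with a matching converse.

**Majority votes and stable prediction:** Aden-Ali et al. (2024) proved that a majority of three empirical risk minimizers (ERMs) has optimal expected error. Lemma 1 below is a form of their level-set argument. Aggregating teachers trained on subsamples, and training a student on their labels, are standard in private prediction (Dwork and Feldman, 2018; Bassily, Thakkar and Thakurta, 2018). Hopkins et al. (2025) use aggregation for replicable prediction, with bounds stated up to logarithmic factors. In our problem the whole dependence on accuracy is one logarithmic factor.

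## 3 The Information Cost of Accurate Pseudo-Labels

### 3.1 Problem Formulation

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$. A distribution $P$ of $(X,Y)$ is *realizable* if $Y=h^*(X)$ for some $h^*\in\mathcal H$. The labeled dataset $S_{\rm l}$ consists of $n$ independent draws from $P$. The unlabeled dataset $S_{\rm u}$ consists of $m\ge1$ further independent draws from $P_X$. Put $\lambda=m/n$.

A *pseudo-labeling method* is a map $(S_{\rm l},x)\mapsto p_{S_{\rm l}}(x)\in[0,1]$. As in He et al. (2023), the points $X_j\in S_{\rm u}$ receive conditionally independent labels
$$\hat Y_j\sim{\rm Ber}\big(p_{S_{\rm l}}(X_j)\big),$$
and $\hat S_{\rm u}$ is the sequence of pairs $(X_j,\hat Y_j)$. The method is *hard* if $p$ takes values in $\{0,1\}$. It is *$\varepsilon$-accurate* if $\Pr(\hat Y_j\ne h^*(X_j))\le\varepsilon$ for every realizable $P$. It may depend on $\mathcal H,n,m,\varepsilon$, but not on $P$. We study
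$$I^*_{\mathcal H}(n,m,\varepsilon)=\inf_{\varepsilon\text{-accurate }p}\ \ \sup_{\text{realizable }P}\ I(\hat S_{\rm u};S_{\rm l}).$$

Write $\kappa=\varepsilon n/d$ for the ratio of the permitted error to the optimal rate. Let ${\rm Lin}_d$ be the class of classifiers $\mathbf 1\{w^\top x>0\}$ on $\mathbb R^d$, which has VC dimension $d$. An ERM is any fixed deterministic rule that returns a consistent hypothesis from the class. We make the usual measurability assumptions. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

### 3.2 Main Results

**Theorem 1.** *There are absolute constants $c,C$ and $C_0\ge2$ with the following property. Let $d\ge2$ and $C_0d/n\le\varepsilon\le1/50$, and put*
$$\Phi=d\,\min\Big\{\frac{\lambda}{\log\kappa},\ \log(1+\lambda)\Big\}.$$
*Then $I^*_{\mathcal H}(n,m,\varepsilon)\le C\Phi$ for every class $\mathcal H$ of VC dimension $d$, and*
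$$I^*_{{\rm Lin}_d}(n,m,\varepsilon)\ge c\,\Phi .$$
*If only hard methods are allowed, both statements hold with $d\log(1+\lambda)$ in place of $\Phi$.*

The proof is in Appendix C. For the lower bound, Ramsey's theorem gives distributions on which the teacher uses only the order of the points. Its labeling probability can then change only at labeled points, and every change reveals something about their positions. The probability of error must fall by a constant within $O(\kappa)$ labeled points of a decision boundary. A fall of size $a$ at one dyadic distance from the boundary costs about $\log(1+\lambda a^2)$, and these costs add. The two terms of $\Phi$ correspond to spreading the fall over all $\log\kappa$ scales and to making it at once.

#### 3.2.1 Special Cases of Theorem 1

- **Optimal accuracy.** For $\varepsilon=C_0d/n$, the cost is $\Theta(d\log(1+\lambda))$. It depends on the sample sizes only through their ratio.
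- **Vanishing information.** For linear classifiers, the cost tends to zero if and only if $m=o\big((n/d)\log\kappa\big)$. For example, fix $d$ and take $\varepsilon=n^{-1/2}$ and $m\approx n\sqrt{\log n}$. Then $\lambda\to\infty$, while the error and the information both vanish. No hard method can do this.
- **Abundant unlabeled data.** If $\lambda\ge\log^2 n$, the cost is $\Theta(d\log\lambda)$ at every accuracy in the range. Accepting error $1/50$ instead of $C_0d/n$ saves only a constant factor.

### 3.3 Two Optimal Pseudo-Labeling Methods

The first method runs an ERM on three disjoint parts of $S_{\rm l}$, each of size $\lfloor n/3\rfloor$, and labels by their majority vote.

**Proposition 1.** *For $n\ge3$ and every realizable $P$, this method has error at most $Cd/n$ and satisfies*
$$I(\hat S_{\rm u};S_{\rm l})\le Cd\log(1+\lambda).$$

The second method mixes sample sizes. For a large absolute constant $C_1$, let
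$$s_i=2^i\lceil C_1d/\varepsilon\rceil,\qquad i=1,\dots,L,$$
where $L$ is the largest integer with $11s_L\le n$. To draw a *committee*, choose $i$ uniformly, choose eleven disjoint ordered subsamples of size $s_i$ uniformly from $S_{\rm l}$, and take the majority of the eleven ERMs. Each unlabeled point is labeled by the majority of three freshly drawn committees.

**Proposition 2.** *If $C_0d/n\le\varepsilon\le1/50$, this method is $\varepsilon$-accurate, and for every realizable $P$,*
$$I(\hat S_{\rm u};S_{\rm l})\le \frac{Cd\lambda}{\log\kappa}.$$

The proofs are in Appendices A and B. In the second method, committees of very different sizes fluctuate mainly on different parts of the feature space. Their fluctuations are almost orthogonal, even though they use the same labeled data.

## 4 An Application to the Gibbs Algorithm

For a loss in $[0,1]$ and mixing weight $\eta$, Proposition 1 of He et al. (2023) places the gen-error of the Gibbs student within
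$$(1+\eta)\sqrt{I(\hat S_{\rm u};S_{\rm l})/2}$$
of a symmetrized KL term. Fix $\eta$. By Theorem 1, an accurate method for linear classifiers can make this radius vanish uniformly in $P$ exactly when $m=o((n/d)\log\kappa)$. This limits what the information criterion can certify. It is not a lower bound on the gen-error itself.

One might hope to do better by also drawing the teacher from a Gibbs posterior. The pseudo-labels are then dependent given $S_{\rm l}$, so Theorem 1 does not apply. A *random-teacher method* draws $W_0$ from an arbitrary kernel $P_{W_0|S_{\rm l}}$, without seeing $S_{\rm u}$, and then draws conditionally independent labels $\hat Y_j\sim{\rm Ber}(p_{W_0}(X_j))$.

**Theorem 2.** *In the range of Theorem 1, every $\varepsilon$-accurate random-teacher method for ${\rm Lin}_d$ satisfies*
$$\sup_P I(\hat S_{\rm u};S_{\rm l})\ge cd\log(1+\lambda)-Cd\log\kappa .$$
*It also satisfies $\sup_P I(\hat S_{\rm u};S_{\rm l})\ge c_\kappa\, d\log(1+\lambda)$, where $c_\kappa>0$ depends only on $\kappa$.*

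The proof is in Appendix D. Thus the majority of three is order-optimal among random-teacher methods at the optimal error rate, for every $\lambda$. It is also order-optimal at every accuracy in the range once $\lambda\ge\kappa^C$.

## 5 When Does the Shared Information Saturate?

### 5.1 A Second Round of Pseudo-Labeling

A teacher that is itself trained on unlabeled data escapes Theorem 2. Label $n$ additional unlabeled points by the method of Proposition 1. On those points alone, train a second majority of three ERMs over the class
$$\mathcal H_3=\{{\rm Maj}(h_1,h_2,h_3):h_1,h_2,h_3\in\mathcal H\}.$$
Use the resulting classifier $f'$ to label $S_{\rm u}$.

**Corollary 1.** *For $n\ge3$ and every realizable $P$, the expected error of $f'$ is at most $Cd/n$. Moreover, $I(f',\hat S_{\rm u};S_{\rm l})\le Cd$ for every $m$.*

The earlier $O(d\log n)$ bound for an entire hypothesis assumes that $P_X$ is known. Here $n$ unlabeled points suffice for $O(d)$, although $f'$ need not be proper or consistent.

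### 5.2 Classes of Finite Littlestone Dimension

**Theorem 3.** *Let $\mathcal H$ be a class of finite VC dimension on a countable domain, and fix $\varepsilon\in(0,1/50]$ and a sufficiently large $n$. As $m\to\infty$, $I^*_{\mathcal H}(n,m,\varepsilon)$ is bounded if $\mathcal H$ has finite Littlestone dimension, and is $\Theta(\log m)$ otherwise.*

In particular, no intermediate growth rate occurs. Pradeep et al. (2022) showed that finite Littlestone dimension gives a learner with finite information. The bounded case above is a deterministic version of their result, which is needed to keep the pseudo-labels conditionally independent. Both results of this section are proved in Appendix E.

## 6 Concluding Remarks

The information that accurate pseudo-labels must share with the labeled data is governed by $d$ and the ratio $\lambda$. Accuracy enters only through one logarithm. For large $\lambda$, relaxing accuracy or randomizing the teacher saves at most a constant factor, whereas a second round removes the dependence on $\lambda$.

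Our upper bounds assume realizability, and the sharp rate under label noise remains open. So does the sharp rate for random teachers when $\kappa$ is large and $\lambda\le\kappa^C$.

## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.
- D. Aldous. *Exchangeability and Related Topics*. Springer, 1985.
- N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. *ALT*, 2018.
- R. Bassily, O. Thakkar and A. Thakurta. Model-agnostic private learning. *NeurIPS*, 2018.
- M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.
- C. Dwork and V. Feldman. Privacy-preserving prediction. *COLT*, 2018.
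- S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
- H. Harutyunyan, M. Raginsky, G. Ver Steeg and A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*, 2021.
- H. He, G. Aminian, Y. Bu, M. Rodrigues and V. Y. F. Tan. How does pseudo-labeling affect the generalization error of the semi-supervised Gibbs algorithm? *AISTATS*, 2023. arXiv:2210.08188.
- H. He, H. Yan and V. Y. F. Tan. Information-theoretic characterization of the generalization error for iterative semi-supervised learning. *JMLR*, 2022.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- M. Hopkins, R. Impagliazzo and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
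- I. Nachum, J. Shafer and A. Yehudayoff. A direct sum result for the information complexity of learning. *COLT*, 2018.
- A. Pradeep, I. Nachum and M. Gastpar. Finite Littlestone dimension implies finite information complexity. *ISIT*, 2022.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## Appendix A: Proof of Proposition 1

Fix a realizable $P$. Let $r_s(x)$ be the probability that the ERM trained on $s$ examples errs at $x$. Aden-Ali et al. (2024, Section 2) prove that, for every set $B$ of positive probability,
$$\mathbb E[r_s(X)\mathbf 1_B(X)]\le\frac{20d}{s}\max\Big\{2,\ \log_2\frac{e\,sP_X(B)}{d}\Big\}.\tag{1}$$

**Lemma 1.** $\mathbb E[r_s(X)^{3/2}]\le Cd/s$.

*Proof.* For $\tau\in(0,1)$, let $u=(s/d)\Pr(r_s(X)>\tau)$. Taking $B=\{r_s>\tau\}$ in (1) gives $\tau u\le C\max\{1,u^{1/5}\}$. Hence $u\le C\tau^{-5/4}$, and
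$$\mathbb E[r_s^{3/2}]=\frac32\int_0^1\tau^{1/2}\Pr(r_s>\tau)\,d\tau\le\frac{Cd}{s}\int_0^1\tau^{-3/4}\,d\tau.\qquad\square$$

Put $r=r_{\lfloor n/3\rfloor}$. The majority errs at $x$ with probability at most $3r(x)^2$, so Lemma 1 gives the error bound.

Since $S_{\rm u}$ is independent of $S_{\rm l}$, we have $I(\hat S_{\rm u};S_{\rm l})\le H((\hat Y_j)_j\mid S_{\rm u})$. Let $\tau=(1+\lambda)^{-4}$, and split the unlabeled points according to whether $r(X_j)>\tau$. This split does not depend on $S_{\rm l}$.

*Points with $r>\tau$.* By Markov's inequality and Lemma 1, their number $M$ satisfies $\mathbb EM\le Cd\lambda(1+\lambda)^6$. The growth function of $\mathcal H$ satisfies
$$\log\Pi_{\mathcal H}(k)\le2d\log(1+k/d)\qquad(k\ge0).\tag{2}$$
This follows from $\Pi_{\mathcal H}(k)\le2^k$ for $k\le d$ and from Sauer's bound $(ek/d)^d$ for $k\ge d$. The labels of these points take at most $\Pi_{\mathcal H}(M)^3$ values. By Jensen's inequality, their conditional entropy is at most
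$$6d\log\big(1+C\lambda(1+\lambda)^6\big)\le Cd\log(1+\lambda).$$

*Points with $r\le\tau$.* The entropy of ${\rm Ber}(q)$ is at most $Cq^{7/8}$. So the label at such a point $x$ has entropy at most $Cr(x)^{7/4}\le C\tau^{1/4}r(x)^{3/2}$. By Lemma 1, these points contribute at most $Cd\lambda/(1+\lambda)\le Cd\log(1+\lambda)$ in total. $\square$

## Appendix B: Proof of Proposition 2

Let $\psi(z)=3z^2-2z^3$, the probability that a majority of three independent ${\rm Ber}(z)$ variables equals one.

**Lemma 2.** *If $F\in[0,1]$ is random and $\hat Y\mid F\sim{\rm Ber}(\psi(F))$, then $I(F;\hat Y)\le C\|F-\mathbb EF\|_4^2$.*

*Proof.* Put $\delta=\|F-\mathbb EF\|_4$. The cases $\delta=0$ and $\delta\ge1/2$ are immediate. Otherwise let $z$ be the point of $[\delta,1-\delta]$ nearest to $\mathbb EF$, and let $t=z(1-z)$. Then $\|F-z\|_4\le2\delta$ and $t\ge\delta/2$.

We have $\psi(z)\ge z^2$ and $1-\psi(z)=\psi(1-z)\ge(1-z)^2$. Taylor's theorem gives $|\psi(F)-\psi(z)|\le6t|F-z|+3|F-z|^2$. Use ${\rm Ber}(\psi(z))$ as a reference law, and bound KL divergence by $\chi^2$ divergence:
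$$I(F;\hat Y)\le\frac{\mathbb E(\psi(F)-\psi(z))^2}{t^2}\le72(2\delta)^2+\frac{18(2\delta)^4}{t^2}\le1440\,\delta^2.\qquad\square$$

Let $F_i(x)$ be the probability, given $S_{\rm l}$, that a committee at scale $i$ votes one at $x$. Let $F=L^{-1}\sum_iF_i$. The method is $p_{S_{\rm l}}(x)=\psi(F(x))$.

A committee errs only if at least six members do. Hence $Z_i(x)=|F_i(x)-h^*(x)|$ has mean
$$q_i(x)\le\binom{11}{6}r_{s_i}(x)^6.$$
Given $S_{\rm l}$, the pseudo-label at $x$ is wrong with probability $\psi(L^{-1}\sum_iZ_i(x))\le3L^{-1}\sum_iZ_i(x)$. By Lemma 1, the error is at most $Cd/s_1$, which is at most $\varepsilon$ when $C_1$ is large. With $C_1$ fixed, taking $C_0$ large ensures $L\ge\frac12\log_2\kappa\ge1$.

We next use the representation of U-statistics from Hoeffding (1963). Let $k_i=\lfloor n/(11s_i)\rfloor\ge n/(22s_i)$. Each permutation of $S_{\rm l}$ determines $k_i$ committees on disjoint data. Thus $Z_i(x)$ is an average, over permutations, of means of $k_i$ independent ${\rm Ber}(q_i(x))$ variables. Each such mean has fourth central moment at most
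$$\frac{k_iq_i+3k_i^2q_i^2}{k_i^4}\le\frac{4q_i}{k_i^2}.$$
Minkowski's inequality gives
$$\delta(x):=\|F(x)-\mathbb EF(x)\|_4\le\frac CL\sum_{i=1}^L\sqrt{\frac{s_i}{n}}\;r_{s_i}(x)^{3/2}.$$
Square this, use $r_{s_i}\le1$ for the smaller index of each pair, and apply Lemma 1:
$$\mathbb E\,\delta(X)^2\le\frac{C}{nL^2}\sum_{i\le j}\sqrt{s_is_j}\,\frac d{s_j}
=\frac{Cd}{nL^2}\sum_{i\le j}2^{-(j-i)/2}\le\frac{Cd}{nL}.$$
By conditional independence of the pseudo-labels and Lemma 2,
$$I(\hat S_{\rm u};S_{\rm l})\le\sum_jI(\hat Y_j;S_{\rm l}\mid X_j)\le Cm\,\mathbb E\,\delta(X)^2\le\frac{Cd\lambda}{L}.\qquad\square$$

## Appendix C: Proof of Theorem 1

Propositions 1 and 2 give the upper bounds. We prove the lower bounds.

### C.1 Reduction to Ordinal Methods

Let $D=\lfloor d/2\rfloor\ge d/3$. In the *interval model*, $X$ is uniform on $[0,2D]$, and the labels on the $2D$ unit segments are $0,1,0,1,\dots$. A method is *ordinal* if $p_{S_{\rm l}}(x)$ depends only on the labels $Y_1,\dots,Y_n$ and the relative order of $X_1,\dots,X_n,x$.

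**Lemma 3.** *Suppose an $\varepsilon$-accurate method for ${\rm Lin}_d$ has shared information at most $B$ for every realizable $P$. Then some ordinal method has error at most $\varepsilon$ and shared information at most $B$ in the interval model. It is hard if the original method is.*

*Proof.* Identify $t\in\mathbb N$ with $(1,t,\dots,t^{d-1})$. Every labeling of $\mathbb N$ with at most $d-1$ changes is the sign pattern of a polynomial of degree at most $d-1$, and so is realized by ${\rm Lin}_d$.

Fix an integer $R$. Color each $(n+1)$-subset of $\mathbb N$ by the table of values $\lfloor Rp_S(x)\rfloor/R$. The table ranges over all assignments of the points to the roles $X_1,\dots,X_n,x$ and all label vectors. (Set $p_S=0$ wherever it is undefined.) There are finitely many colors, so Ramsey's theorem gives a monochromatic set of $2DR$ points. Call its table $G_R$.

Let $P_R$ be uniform on this set, with labels alternating in runs of length $R$, starting from $0$. It is realizable because $2D-1\le d-1$. Rename its $k$-th point $(k-\frac12)/R$, which does not change mutual information.

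Along a subsequence, $G_R$ converges to a table $G$, which defines an ordinal method. Couple the two experiments by rounding the points of the interval model to the grid. Rounding preserves the labels. With probability tending to one it also keeps all $n+m$ points distinct, and the pseudo-labels can be coupled to agree with probability tending to one. Hence the errors converge, and the laws of $(S_{\rm l},\hat S_{\rm u})$ converge weakly. Mutual information is lower semicontinuous under weak convergence, which proves the bounds. If $p$ is hard, all the tables are $\{0,1\}$-valued. $\square$

### C.2 Three Inequalities

First, suppose $V,A_1,\dots,A_k$ are functions of $S$, and the $A_i$ are independent given $V$. For any random variable $O$, the chain rule gives
$$I(O;S)\ge\sum_iI(O;A_i\mid V).\tag{3}$$

Second, suppose $M\ge0$ has mean $\mu>0$ and $\mathbb EM^2\le\mu+2\mu^2$. Then for $0\le a\le1$,
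$$\mathbb E\log(1+aM)\ge\tfrac12\log(1+a\mu).\tag{4}$$
Indeed, $f(x)=\log(1+ax)/x=\int_0^a(1+tx)^{-1}dt$ is convex and decreasing. Jensen's inequality under the size-biased law of $M$ gives $\mathbb E[Mf(M)]\ge\mu f(1+2\mu)$. The integral shows that $f(1+2\mu)\ge f(\mu)/2$.

**Lemma 4.** *Let $T\in[0,1]$ have a log-concave law with variance $\sigma^2$. Let $K\mid T\sim{\rm Bin}(M,T)$ for a fixed integer $M$. Then $I(T;K)\ge c\log(1+M\sigma^2)$.*

*Proof.* Assume $x=M\sigma^2>0$, and put $t=\mathbb ET$. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ and has fourth central moment at most $C\sigma^4$ (Lovász and Vempala, 2007, Section 5).

The density bound shows that $T$ has differential entropy at least $\log\sigma$. Since $\mathbb E(T-K/M)^2\le1/(4M)$, the Gaussian maximum-entropy bound gives
$$I(T;K)\ge\tfrac12\log\frac{2x}{\pi e}.$$
This proves the claim for large $x$.

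For bounded $x$, let $Q_1$ be the joint law and $Q_0$ the product of its marginals. Cauchy–Schwarz and the inequality $\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2\le I(T;K)$ give
$$(\mathbb E_{Q_1}f-\mathbb E_{Q_0}f)^2\le2I(T;K)\,\big(\mathbb E_{Q_1}f^2+\mathbb E_{Q_0}f^2\big).$$
Take $f=(T-t)(K/M-t)$. Its two means are $\sigma^2$ and $0$, and both second moments are at most $\sigma^2/(4M)+C\sigma^4$. Therefore $I(T;K)\ge x/(1+Cx)$. $\square$

### C.3 Good Segments and Windows

Fix an ordinal method with error at most $\varepsilon$ in the interval model. Let $\Gamma$ record the relative order of the labeled points and the unit segment containing each. It is a function of $S_{\rm l}$, so
$$I(\hat S_{\rm u};S_{\rm l})\ge I(\hat S_{\rm u};S_{\rm l}\mid\Gamma).$$
Given $\Gamma$, the positions in each segment are uniform order statistics, independently across segments. The value of $p$ on each interval cut out by the labeled points is determined by $\Gamma$.

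For $b=1,\dots,D$, the function $p$ is constant near the boundary $2b-1$, while the true label changes there. So the probability of error is at least $1/2$ immediately on one side. Select the unit segment on that side, breaking ties to the left.

Its $N$ labeled points cut it into $N+1$ *gaps*. Number the gaps from the boundary, and let $e_0\ge1/2,\ e_1,\dots,e_N$ be their error probabilities. Each gap has expected length $1/(N+1)$. Hence the average $\bar e$ of the $e_j$ is the error on this segment given $\Gamma$.

Call a selected segment *good* if $\bar e\le3\varepsilon$ and $N\le6n/D$. The expected sum of the $D$ averages is at most $2D\varepsilon$, so on average at most $2D/3$ segments fail the first condition. At most $D/6$ fail the second. Thus
$$\mathbb E[\text{number of good segments}]\ge D/6.\tag{5}$$
In a good segment,
$$N+1\le7n/D,\qquad\sum_je_j\le21\varepsilon n/D\le63\kappa.\tag{6}$$

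A *window* is a run of $\ell\ge2$ consecutive gaps in a good segment. Its *variance* $v$ is the variance of its $\ell$ values $e_j$ under equal weights.

**Lemma 5.** *Given $\Gamma=\gamma$, any family of windows with no gaps in common satisfies*
$$I(\hat S_{\rm u};S_{\rm l}\mid\Gamma=\gamma)\ge c\sum_{\rm windows}\log(1+\lambda v).$$

*Proof.* Condition on $\gamma$, and let $V$ list the endpoints of all the windows. Given $V$, the interior labeled points of different windows are independent uniform order statistics. By (3), it suffices to treat one window.

Its relative gap lengths $(\Delta_j)$ are uniform on the simplex and independent of $V$. Therefore $T=\sum_je_j\Delta_j$ has a log-concave law with variance $v/(\ell+1)$.

Let $M$ count the unlabeled points in the window, and let $K$ count their wrong pseudo-labels. Both are functions of $(\hat S_{\rm u},V)$. Given $V$, the count $M$ is independent of $T$, and $K\mid(M,T)\sim{\rm Bin}(M,T)$. By data processing and Lemma 4, the window contributes at least
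$$c\,\mathbb E\log\Big(1+\frac{Mv}{\ell+1}\Big).$$

The length $w$ of the window satisfies
$$\mathbb Ew=\frac{\ell}{N+1},\qquad \mathbb Ew^2=\frac{\ell(\ell+1)}{(N+1)(N+2)}\le2(\mathbb Ew)^2.$$
Since $M\mid w\sim{\rm Bin}(m,w/(2D))$, (6) gives $\mu=\mathbb EM\ge\lambda\ell/14$. Also $\mathbb EM^2\le\mu+2\mu^2$. By (4), the contribution is at least $c\log(1+\lambda v/21)$. Concavity lets us absorb the factor $1/21$ into $c$. $\square$

For a hard method, each good segment has two adjacent gaps with error probabilities $1$ and $0$. They form a window with $v=1/4$. Lemma 5 and (5) give the lower bound $cd\log(1+\lambda)$.

### C.4 Summing over Scales

For a general method, fix a good segment. Its $i$-th *shell* consists of the $2^i$ gaps numbered $2^i-1,\dots,2^{i+1}-2$. Let $u_i$ be the average of $e_j$ over this shell, so that $u_0\ge1/2$.

The largest complete shell has more than $(N+1)/4$ gaps, so its average is at most $12\varepsilon<1/4$. Let $L$ now denote the first index with $u_L\le1/4$. Then $2^{L-1}/4\le63\kappa$ by (6), so $1\le L\le C\log\kappa$.

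Put $a_i=|u_i-u_{i+1}|$ for $0\le i<L$. These numbers sum to at least $1/4$. Keep either the even or the odd indices, so that the kept $a_i$ sum to at least $1/8$. For each kept $i$, shells $i$ and $i+1$ form a window with variance at least $\frac29a_i^2$. These windows have no gaps in common. In Lemma 5, this segment therefore contributes at least
$$c\sum_{i\text{ kept}}\log(1+\lambda a_i^2).$$

One of the following two cases holds.

- The kept $a_i$ with $\lambda a_i^2\le9$ sum to at least $1/16$. Since $\log(1+x)\ge x/4$ on $[0,9]$, Cauchy–Schwarz shows that the sum of logarithms is at least $\lambda/(1024L)$.
- The kept $a_i$ with $\lambda a_i^2>9$ sum to at least $1/16$. The function $\log(1+y^2)/y$ decreases for $y\ge3$, and $a_i\le1$. Hence $\log(1+\lambda a_i^2)\ge a_i\log(1+\lambda)$, and the sum of logarithms is at least $\frac1{16}\log(1+\lambda)$.

Every good segment thus contributes at least $c\min\{\lambda/\log\kappa,\ \log(1+\lambda)\}$. Averaging over $\Gamma$ and using (5) and Lemma 3 completes the proof. $\square$

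## Appendix D: Proof of Theorem 2

**Reduction.** For each $k\le R$, color the $(n+k)$-subsets of $\mathbb N$ by the joint law of $k$ pseudo-labels, rounded to precision $1/R$. As before, the color lists all assignments of roles and all label vectors. Repeated use of Ramsey's theorem gives an infinite set that is monochromatic for every $k\le R$. Take a diagonal subsequence along which all the tables converge. The coupling of Lemma 3, applied to the first $2DR$ points of these sets, reduces the problem to the limiting tables in the interval model.

Fix the labels and order of the labeled points. They cut the line into $n+1$ intervals. The limiting law of the pseudo-labels, read from left to right, depends only on the number of queries in each interval. These laws are consistent under deletion of any query, because the original laws are.

They therefore extend to $n+1$ infinite binary sequences whose joint law is unchanged when any one sequence is replaced by a subsequence. By Ryll-Nardzewski's theorem, a sequence invariant under taking subsequences is exchangeable. Applying this conditionally on events determined by the other sequences shows that the sequences are separately exchangeable. By de Finetti's theorem for several sequences, their law is a mixture of independent Bernoulli sequences, with one parameter per sequence. See Aldous (1985) for both theorems.

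We may thus assume that the method draws a vector $g\in[0,1]^{n+1}$ and labels independently with probability $g_j$ on interval $j$. Given $\Gamma$, the vector $g$ is independent of all positions.

Let $A_b$ be the set of labeled positions in $[2b-2,2b]$. By (3),
$$I(\hat S_{\rm u};S_{\rm l})\ge\sum_{b=1}^DI(\hat S_{\rm u};A_b\mid\Gamma).\tag{7}$$

**The first bound.** Define selected and good segments as in C.3, now as functions of $(\Gamma,g)$. Equations (5) and (6) still hold. Put $k=252\kappa$ and $\delta=1/(12k)$.

In a good segment, the first index $j^*$ with $e_{j^*}\le1/4$ satisfies $1\le j^*\le\min\{k,N\}$. Hence some $j<j^*$ has $e_j-e_{j+1}\ge3\delta$. There is then a multiple $\theta$ of $\delta$ with
$$e_j\ge\theta+\delta,\qquad e_{j+1}\le\theta-\delta.$$
Let $J_b$ record the side, $j$ and $\theta$, chosen by a fixed rule, or record that the segment is not good. It takes at most $C\kappa^2$ values and is independent of the positions given $\Gamma$. So
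$$I(\hat S_{\rm u};A_b\mid\Gamma)\ge I(\hat S_{\rm u};A_b\mid\Gamma,J_b)-C\log\kappa.\tag{8}$$

Condition on $\Gamma$, a good value of $J_b$, the endpoints of the union of gaps $j$ and $j+1$, and the number $M$ of unlabeled points in this union. Rescale the union to $[0,1]$ so that gap $j$ is $[0,T]$. Then $T$ is uniform. Let $U_i$ be the positions of the $M$ points and $\xi_i$ their error indicators. For $M\ge1$, let $\hat T$ maximize
$$B(x)=\frac1M\sum_{i=1}^M(\xi_i-\theta)\mathbf 1\{U_i\le x\}.$$

Given $(T,g)$, the mean $\bar B$ of $B$ has slope at least $\delta$ before $T$ and at most $-\delta$ after $T$. Hence $\delta|\hat T-T|\le2\|B-\bar B\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the conditionally i.i.d. variables $U_i+\xi_i$, gives $\mathbb E\|B-\bar B\|_\infty^2\le C/M$. Therefore
$$\mathbb E(\hat T-T)^2\le\frac{C}{M\delta^2}.$$

By the Gaussian maximum-entropy bound, the information about $T$ is at least $\frac12\log(1+M)-C\log\kappa$. This also holds for $M=0$. Average using (4) and the moments of $M$ from Lemma 5 with $\ell=2$. The result is at least $c\log(1+\lambda)-C\log\kappa$. Equations (5), (7) and (8) now give the first bound.

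**The second bound.** A single pseudo-label has the law given by the ordinal method $\mathbb E[g\mid\Gamma]$, which has the same error. Define good segments and $j^*$ for this method instead.

In a good segment, with probability at least $1-e^{-\lambda/48}$, some unlabeled point lies at a distance $x\in[1/(4N),1/(2N)]$ from the boundary. Condition on $S_{\rm u}$, which is independent of $S_{\rm l}$, and choose one such point. Its gap index is ${\rm Bin}(N,x)$. This index equals $0$ with probability at least $1/2$, and equals $j^*$ with probability at least $\frac12(4k)^{-k}$.

Since $e_0-e_{j^*}\ge1/4$, Pinsker's inequality shows that this one pseudo-label carries information at least $c(4k)^{-k}$ about $A_b$. By (5) and (7),
$$I(\hat S_{\rm u};S_{\rm l})\ge c\,(4k)^{-k}\,d\min\{\lambda,1\}.$$
Use this bound when $\log(1+\lambda)$ is at most a large constant times $\log\kappa$, and the first bound otherwise. $\square$

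## Appendix E: Proofs for Section 5

### E.1 Proof of Corollary 1

If $\mathcal H_3$ shatters $k$ points, (2) gives $2^k\le(1+k/d)^{6d}$. So its VC dimension is at most $Cd$.

Let $f$ be the first teacher, and let $\hat S'$ be the $n$ points it labels. Given $S_{\rm l}$, this is an i.i.d. sample realizable by $f\in\mathcal H_3$. Applying Proposition 1 twice gives
$$\Pr(f'(X)\ne h^*(X))\le\Pr(f'(X)\ne f(X))+\Pr(f(X)\ne h^*(X))\le Cd/n.$$
Also, $S_{\rm l}\to\hat S'\to(f',\hat S_{\rm u})$ is a Markov chain. Data processing and Proposition 1 with $\lambda=1$ give the information bound. $\square$

### E.2 Proof of Theorem 3

Suppose first that the Littlestone dimension is infinite. Then, for every $k$, there are points $x_1,\dots,x_k$ on which $\mathcal H$ realizes every labeling $x_j\mapsto\mathbf 1\{j\ge i\}$, $1\le i\le k$ (Shelah and Hodges; see Alon et al., 2019). The finite Ramsey theorem gives Lemma 3 with $D=1$. The rest of Appendix C, with $d$ replaced by $1$, gives
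$$I^*_{\mathcal H}(n,m,\varepsilon)\ge c\min\Big\{\frac{\lambda}{\log(\varepsilon n)},\ \log(1+\lambda)\Big\}.$$
Together with Proposition 1, this gives $\Theta(\log m)$.

Now suppose that the Littlestone dimension is finite. We use the global stability theorem of Bun et al. (2020). It provides $\rho>0$, a sample size $s$ and a randomized learner $G$, depending only on $\mathcal H$ and $\varepsilon$, with the following property. For every realizable $P$, some classifier $f_P$ of error at most $\varepsilon/4$ satisfies $\Pr(G(S)=f_P)\ge\rho$ when $S\sim P^s$.

Define the deterministic list
$$\Lambda(S)=\{f:\Pr(G(S)=f\mid S)\ge\rho/2\}.$$
It has at most $2/\rho$ elements, and it contains $f_P$ with probability at least $\rho/2$.

Compute these lists on $k$ disjoint batches, and keep the classifiers that appear in at least two lists. Choose $k$ so that $f_P$ is kept with probability at least $1-\varepsilon/4$. Output the kept classifier $\hat f$ with the smallest error on a separate validation sample. Break ties lexicographically, and output a fixed default if nothing is kept. There are at most $2k/\rho$ candidates. By Hoeffding's inequality, a large enough validation sample makes the expected error at most $\varepsilon$.

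Let $\pi_f=\Pr(f\in\Lambda(S))$, so that $\sum_f\pi_f\le2/\rho$. Almost surely, no classifier with $\pi_f=0$ appears in two independent lists. Hence $\hat f$ is discrete, and $\Pr(\hat f=f)\le k^2\pi_f^2$ for every $f$ other than the default. Shannon entropy is at most Rényi entropy of order $1/2$. Labeling with $\hat f$ therefore gives, for every $m$,
$$I(\hat S_{\rm u};S_{\rm l})\le H(\hat f)\le2\log\sum_f\sqrt{\Pr(\hat f=f)}\le2\log(1+2k/\rho).\qquad\square$$
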